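# The Toda Lattice Equation at Nonzero Regulator and Bosonic Replicas of Non-Hermitian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bosonic partition functions in the Toda lattice approach to non-Hermitian random matrices exist only in the presence of a regulator $\epsilon$. We ask whether a lattice equation holds before the regulator is removed. For the complex elliptic Ginibre ensemble we prove two such equations, valid for every matrix size, every $\epsilon>0$ and every complex number of replicas. In the weak non-Hermiticity limit at the band center, they show that the regularized spectral density is the Wronskian of a fermionic and a bosonic partition function. The known product formula is its limit $\epsilon\to0$. On the bosonic side, however, the Toda lattice is not recovered. The microscopic partition function with $n$ conjugate pairs of bosonic flavors diverges as $\epsilon^{-2\lfloor n^2/4\rfloor}$, times a logarithm for odd $n$. We calculate the coefficient in class A and in the static effective theory of phase quenched QCD at nonzero chemical potential. In both cases, and for every $n\ge2$, it is not the determinant conjectured by Splittorff and Verbaarschot.

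## I. Introduction

The eigenvalues of a non-Hermitian matrix $J$ can be studied through the positive matrix $X=(z-J)^\dagger(z-J)$, where $z=x+iy$. This is known as hermitization [2]. For an $N\times N$ random matrix the replicated partition function is

$$Z_{N,n}(t,z)=\langle{\det}^n(t+X)\rangle,\qquad t=\epsilon^2>0,\qquad Z_{0,n}=1. \tag{1}$$

Its term linear in $n$ generates the regularized density and the resolvent of $X$,

$$\rho_N=\frac1\pi\partial_z\partial_{z^*}\langle\log\det(t+X)\rangle,\qquad G_N=\Big\langle{\rm Tr}\frac1{t+X}\Big\rangle. \tag{2}$$

The eigenvalue density of $J$ is the limit of $\rho_N$ for $t\to0$. At nonzero $t$ these quantities also depend on the eigenvectors.

Building on work of Kanzieper [3], Splittorff and Verbaarschot [1] showed that the microscopic fermionic partition functions at $t=0$ satisfy the Toda lattice equation. Its replica limit gives the density as a product $Z_1Z_{-1}$. The two factors are defined differently. The first is taken at $t=0$. The second is the coefficient of a logarithmic divergence, and its normalization is supplied by a separate argument. It was conjectured in [1] that the same regularization, applied to $n$ bosonic flavors, continues the Toda lattice to all negative indices.

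We ask what happens if both sides are given the same regulator and it is kept. Is there still a lattice equation, and does the density still factorize?

For the complex elliptic Ginibre ensemble the answer is yes. The Toda equation acquires a Wronskian term and is accompanied by a second equation (Theorem 1). Both hold for complex $n$, so their replica limit needs no continuation from the integers (Theorem 2). At weak non-Hermiticity and at the band center, the Wronskian is the entire regularized density (Theorem 3). For bosonic flavors the new term survives as $t\to0$ and cancels the Toda coupling. We find that both conjectures of [1], for class A and for the static effective theory of QCD, fail for every $n\ge2$ (Theorems 5 and 6). The spectral densities of [1] use only $n=1$ and are not affected.

Several earlier results at nonzero regulator are close to ours. Fyodorov, Khoruzhenko and Sommers [4] derived, by the supersymmetric method, a longer bilinear expression for the second $\epsilon$-derivative of the microscopic free energy. Kanazawa and Kieburg [5] found that the singular values of the elliptic ensemble at $z=0$ form a Pfaffian process, and Liu and Wang [6] extended this to a spiked model. Our Pfaffian representation follows their idea. For the Ginibre ensemble a double integral for $G_N$ was obtained in [7], and fermionic replicas to first order in $t$ were used in [8] to study eigenvector overlaps. The logarithmic divergence for one pair of bosonic flavors is discussed in [9]. Pfaffians with the kernel used below are known to solve Toda equations of BKP type [10]. To our knowledge, neither the lattice equations for (1) nor the failure of the conjectures has been noticed.

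Section II derives the lattice equations and Section III takes their replica limit. Section IV treats the effective partition functions with $n$ flavors, and Section V concludes. Some integrals and a Jacobian are worked out in two appendices.

Throughout, $D_xf\cdot g=g\,\partial_xf-f\,\partial_xg$ and $\Delta(u)=\prod_{i<j}(u_j-u_i)$. The expression $Z^2\partial\partial'\log Z$ stands for $Z\partial\partial'Z-\partial Z\,\partial'Z$, also at zeros of $Z$. The letter $c$ denotes a nonzero constant, independent of the mass and the regulator, which may change from line to line.

## II. Toda Lattice Equation at Nonzero Regulator

The elliptic ensemble is

$$J=\sqrt{\tfrac{1+\tau}2}\,H_1+i\sqrt{\tfrac{1-\tau}2}\,H_2,\qquad -1<\tau<1, \tag{3}$$

with independent Hermitian matrices $H_k$ of weight $e^{-{\rm Tr}H_k^2/2}$. We first derive two identities for Pfaffians and then apply them to (1).

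### A. Two Identities for Pfaffians

Let $\lambda$ run over $\mathbb R$, $[-1,1]$ or $i\mathbb R$, and let $dm$ be a multiple of $e^{-\beta|\lambda|^2}|d\lambda|$ with $\beta>0$. For a list $\Phi=(\phi_1,\dots,\phi_N)$ of smooth even functions with polynomially bounded derivatives, define

$$[\Phi]=\frac1{N!}\int\prod_i e^{\xi\lambda_i}dm(\lambda_i)\prod_{i<j}\frac{\lambda_j-\lambda_i}{\lambda_j+\lambda_i}\,\det[\phi_j(\lambda_i)]. \tag{4}$$

The poles are canceled by zeros of the determinant. The bracket of the empty list is 1. We will show that, for any list $\Theta$,

$$D_\xi\,[f,\Theta]\cdot[g,\Theta]=D_\xi\,[\Theta]\cdot[f,g,\Theta], \tag{5}$$

and that

$$[\Phi]^2\partial_\xi^2\log[\Phi]=-[\lambda^2v,\Phi],\qquad v=\sum_j(-1)^{j-1}[\Phi\setminus\phi_j]\,\phi_j. \tag{6}$$

Introduce the one-forms $\alpha_k(\phi)=\int\lambda^ke^{\xi\lambda}\phi\,dm$ and the two-form $\omega(\phi,\psi)=[\phi,\psi]$. By Schur's identity, the product over $i<j$ in (4) is the Pfaffian of $(\lambda_j-\lambda_i)/(\lambda_j+\lambda_i)$, bordered by ones if $N$ is odd. Expand this Pfaffian, and expand the determinant along the paired rows. Each $2\times2$ minor cancels its own pole, so we may integrate term by term. This gives de Bruijn's formula [11],

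$$[\Phi]=\Omega(\Phi),\qquad \Omega=(1+\alpha_0)\wedge e^{\omega}.$$

Since $\partial_\xi\alpha_k=\alpha_{k+1}$ and $\partial_\xi\omega=\alpha_0\wedge\alpha_1$, we have

$$\partial_\xi\Omega=\Omega\wedge\alpha_1,\qquad\partial_\xi^2\Omega=\Omega\wedge\alpha_2. \tag{7}$$

To prove (5), write $(\cdots)$ for the Pfaffian with entries $(\phi\,\psi)=\omega(\phi,\psi)$, $(\alpha_k\,\phi)=\alpha_k(\phi)$ and $(\alpha_1\alpha_0)=0$. By (7), the bracket and its $\xi$-derivative are $(\Phi)$ and $(\alpha_1\alpha_0\Phi)$ for even $N$. For odd $N$ they are $(\alpha_0\Phi)$ and $(\alpha_1\Phi)$. The standard Pfaffian identities [12] read

$$(1234\Theta)(\Theta)-(12\Theta)(34\Theta)+(13\Theta)(24\Theta)-(14\Theta)(23\Theta)=0,$$

$$(123\Theta)(4\Theta)-(124\Theta)(3\Theta)+(134\Theta)(2\Theta)-(234\Theta)(1\Theta)=0,$$

for $\Theta$ of even and odd length, respectively. Replacing $1,2,3,4$ by $\alpha_1,\alpha_0,f,g$ gives (5). This relation is familiar from the theory of Moutard transformations and BKP lattices [10].

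To prove (6), note that (7) gives $\partial_\xi^k[\Phi]=(-1)^{N-1}\alpha_k(v)$ for $k=1,2$. Also $\alpha_0(v)=(\alpha_0\wedge e^\omega)(\Phi)$, which is $[\Phi]$ for odd $N$ and zero for even $N$. Contracting $\Omega$ with a function $\psi$ gives

$$[\psi,\Phi]=\alpha_0(\psi)\,e^\omega(\Phi)+\omega(\psi,v).$$

For $\psi=\lambda^2v$ the pole in $\omega$ drops out, and $\omega(\lambda^2v,v)=\alpha_1(v)^2-\alpha_0(v)\alpha_2(v)$. Therefore

$$[\lambda^2v,\Phi]=\alpha_1(v)^2+(-1)^N\alpha_2(v)[\Phi],$$

which is (6).

### B. The Generating Function is a Pfaffian

Let $s_i$ be the eigenvalues of $X$. For smooth functions on $[0,\infty)$ with polynomially bounded derivatives, put

$$T(f_1,\dots,f_N)=\Big\langle\frac{\det[f_j(s_i)]}{\Delta(s)}\Big\rangle .$$

The size of $J$ is always the number of arguments, and $T=1$ for the empty list.

First take $0<\tau<1$ and set $\sigma=1-\tau$. Then $J$ is distributed as $\sqrt\tau H_1+\sqrt\sigma\,G$, where $G$ is an independent matrix of standard complex Gaussians. Let $\lambda_i$ be the eigenvalues of $x-\sqrt\tau H_1$. The squared singular values of $z-\sqrt\tau H_1$ are $u_i=\lambda_i^2+y^2$, so $\Delta(u)=\Delta(\lambda^2)$.

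At fixed $H_1$ the joint density of the $s_i$ is [13]

$$\frac{\Delta(s)}{N!\,\Delta(u)}\det[p(u_i,s_j)],\qquad p(u,s)=\frac1\sigma e^{-(u+s)/\sigma}I_0\big(2\sqrt{us}/\sigma\big).$$

Here $p(u,\cdot)$ is the density of $|\sqrt u+\sqrt\sigma\eta|^2$ for a standard complex Gaussian $\eta$. By Andréief's formula the average over $G$ is $\det[\tilde f_j(\lambda_i)]/\Delta(\lambda^2)$, where

$$\tilde f(\lambda)=\big\langle f(|\lambda+iy+\sqrt\sigma\eta|^2)\big\rangle .$$

Averaging with the GUE eigenvalue density, we obtain

$$T(f_1,\dots,f_N)=b_N\,e^{-Nx^2/2\tau}\,[\tilde f_1,\dots,\tilde f_N],\qquad b_N^{-1}=\tau^{N(N-1)/2}\prod_{j<N}j!, \tag{8}$$

with $\xi=x/\tau$ and $dm=e^{-\lambda^2/2\tau}d\lambda/\sqrt{2\pi\tau}$.

Since $b_N^2=N\tau\,b_{N+1}b_{N-1}$, the identity (5) becomes, for $\Theta$ of length $N-1$,

$$D_x\,T(f,\Theta)\cdot T(g,\Theta)=N(\tau D_x-2x)\,T(\Theta)\cdot T(f,g,\Theta). \tag{9}$$

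To use (6) we need the effect of multiplication by $\lambda^2$. Put $\zeta=\lambda+iy+\sqrt\sigma\eta$. Gaussian integration by parts replaces a factor $\lambda+iy$ by $\zeta-\sigma\partial_{\zeta^*}$ under the average. Applying this together with its conjugate shows that $\lambda^2\tilde f$ is the transform of

$$(s-2\sigma s\partial_s+\sigma^2L-\sigma-y^2)f,\qquad L=\partial_ss\partial_s .$$

For $\Phi=(f_1,\dots,f_N)$ and an operator $O$, write

$$\mathcal W[O]=\sum_j(-1)^{j-1}\,T(Of_j,\Phi)\,T(\Phi\setminus f_j).$$

Clearly $\mathcal W[1]=0$. Thus (6) and (8) give, with $T=T(\Phi)$,

$$\tau\,T^2\partial_x^2\log T=-N\Big(T^2+\mathcal W\big[s-2(1-\tau)s\partial_s+(1-\tau)^2L\big]\Big). \tag{10}$$

### C. The Lattice Equations

If we use $z-J$ as integration variable, $x$, $y$ and $\tau$ appear only in a Gaussian weight. Hence $T$ is real analytic in them, and (9) and (10) hold for all $-1<\tau<1$.

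The matrix $iJ^\dagger$ belongs to the ensemble with parameter $-\tau$, and $i(z-J)^\dagger=y+ix-iJ^\dagger$. Therefore

$$T(x,y;\tau)=T(y,x;-\tau),$$

and (9) and (10) remain true with $(x,\tau)$ replaced by $(y,-\tau)$. The two versions of (9) combine to

$$D_{z^*}T(f,\Theta)\cdot T(g,\Theta)=N(\tau D_z-z)\,T(\Theta)\cdot T(f,g,\Theta). \tag{11}$$

In the difference of the two versions of (10), the terms $T^2$ and $\mathcal W[s]$ cancel. We divide by $4\tau$, and use continuity at $\tau=0$, to get

$$T^2\partial_z\partial_{z^*}\log T=N\,\mathcal W[L-s\partial_s]. \tag{12}$$

Now choose $e_k=(s+t)^k$ and $\Phi=(e_n,\dots,e_{n+N-1})$, with $n$ complex. Then

$$Z\equiv Z_{N,n}=T(\Phi),\qquad Z_+\equiv Z_{N-1,n+1}=T(\Phi\setminus e_n),\qquad Z_-\equiv Z_{N+1,n-1}=T(e_{n-1},\Phi).$$

Because $\partial_te_k=ke_{k-1}$, only the first column contributes to a $t$-derivative. With $\Theta=\Phi\setminus e_n$,

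$$\partial_tZ=nT(e_{n-1},\Theta),\qquad \partial_tZ_-=(n-1)T(e_{n-2},\Phi),\qquad\partial_tZ_+=(n+1)T(\Phi\setminus e_{n+1}).$$

The last relation is for $N\ge2$; for $N=1$ we have $\partial_tZ_+=0$. Moreover,

$$(L-s\partial_s)e_k=-ke_k+k(k+t)e_{k-1}-tk(k-1)e_{k-2}.$$

So only $j=1,2$ contribute to (12). They give $nZ_+\big((n+t)Z_--t\partial_tZ_-\big)$ and $ntZ_-\partial_tZ_+$, respectively. Using also (11) with $f=e_{n-1}$ and $g=e_n$, we have proved the following.

**Theorem 1.** *For the ensemble (3), all $N\ge1$, all $t>0$, and all complex $z$ and $n$,*

$$Z_{N,n}^2\,\partial_z\partial_{z^*}\log Z_{N,n}=Nn\,(n+t+tD_t)\,Z_{N-1,n+1}\cdot Z_{N+1,n-1}, \tag{13}$$

$$Z_{N,n}^2\,\partial_t\partial_{z^*}\log Z_{N,n}=Nn\,(\tau D_z-z)\,Z_{N-1,n+1}\cdot Z_{N+1,n-1}. \tag{14}$$

For a positive integer $n$ we may put $t=0$ in (13), and the Toda lattice equation results. As a simple check, $Z_{1,1}=1+t+|z|^2$, for which both sides of (13) equal $1+t$ and both sides of (14) equal $-z$.

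## III. The Replica Limit

### A. Factorization at Finite $N$

For $t>0$ the partition function is entire in $n$, and $Z_{N,0}=1$. The replica limit is therefore an ordinary derivative at $n=0$. It involves

$$F_N=Z_{N-1,1}=(N-1)!\oint\frac{dr}{2\pi i}\,\frac{r^{-N}e^{S(r)}}{q(r)},\qquad B_N=Z_{N+1,-1}=\frac1{N!}\int_0^1dr\,\frac{r^Ne^{-S(r)}}{q(r)}, \tag{15}$$

where the contour encircles the origin inside the unit disk and

$$S(r)=\frac{tr}{1-r}+\frac{x^2r}{1+\tau r}+\frac{y^2r}{1-\tau r},\qquad q(r)=(1-r)\sqrt{1-\tau^2r^2}.$$

These integrals are derived in Appendix A.

**Theorem 2.** *For the ensemble (3), all $N\ge1$, $t>0$ and $z\in\mathbb C$,*

$$\rho_N=\frac{Nt}\pi(1+D_t)\,F_N\cdot B_N,\qquad \partial_{z^*}G_N=N(\tau D_z-z)\,F_N\cdot B_N. \tag{16}$$

*Consequently,*

$$G_N=\int_0^1dr\oint_{|r'|=r/4}\frac{dr'}{2\pi i}\,\frac{1-\tau^2rr'}{r-r'}\Big(\frac r{r'}\Big)^N\frac{e^{S(r')-S(r)}}{q(r)q(r')}. \tag{17}$$

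The relations (16) are the terms linear in $n$ of (13) and (14). To verify (17), differentiate its right side. The $x$-derivative replaces $1/(r-r')$ by $-2x/[(1+\tau r)(1+\tau r')]$, and the $y$-derivative replaces it by $-2y/[(1-\tau r)(1-\tau r')]$. By (15), both results agree with (16). Finally, both sides vanish for $z\to\infty$ by dominated convergence, since on the contour the coefficients of $x^2$ and $y^2$ in $S(r')-S(r)$ have real part at most $-r/6$.

### B. The Limit of Weak Non-Hermiticity

At the center of the band we substitute

$$\tau=1-2a^2/N,\qquad z\to iy/\sqrt N,\qquad t\to t/N, \tag{18}$$

with $a>0$ fixed. In (15) put $r=1-p/N$, and take the contour $|r|=1-1/N$. For $N\to\infty$,

$$\frac{F_N}{(N-1)!}\sim\sqrt{\frac N2}\int_{1-i\infty}^{1+i\infty}\frac{dp}{2\pi i}\frac{e^{\Sigma(p)}}{p\sqrt{p+2a^2}},\qquad N!\,B_N\sim\sqrt{\frac N2}\int_0^\infty\frac{dp\;e^{-\Sigma(p)}}{p\sqrt{p+2a^2}},$$

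with $\Sigma(p)=p+t/p+y^2/(p+2a^2)$.

These limits follow by dominated convergence. On the circle, $r^{-N}e^S$ is bounded. After division by $\sqrt N$, the integrand on the right half is $O(|p|^{-3/2})$, and the left half contributes $O(N^{-1/2})$. For $B_N$ we use $r^N\le e^{-p}$, together with the factor $e^{-tr/p}$ near $p=0$. The bounds are locally uniform for ${\rm Re}\,t>0$ and complex $y$, so the derivatives converge too.

The first integral is the inverse Laplace transform of a product. The factors $e^{t/p}/p$ and $e^{y^2/p}/\sqrt p$ are the transforms of $I_0(2\sqrt{tw})$ and $\cosh(2y\sqrt w)/\sqrt{\pi w}$. In the second integral we write $e^{-y^2/(p+2a^2)}/\sqrt{p+2a^2}$ as a Gaussian Fourier integral. The two integrals then equal $\mathcal Z_1/\sqrt\pi$ and $2\sqrt\pi\,\mathcal Z_{-1}$, where

$$\mathcal Z_1=\int_{-1}^1du\,e^{2yu-2a^2u^2}I_0\big(2\sqrt{t(1-u^2)}\big),$$

$$\mathcal Z_{-1}=\frac1\pi\int_{-\infty}^\infty dv\,e^{2iyv-2a^2v^2}K_0\big(2\sqrt{t(1+v^2)}\big).$$

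In particular $F_NB_N\to\mathcal Z_1\mathcal Z_{-1}$. Inserting this in (16) gives our second factorization result.

**Theorem 3.** *In the limit (18), for $t>0$ and real $y$,*

$$\frac{\rho_N}N\to\frac t\pi\big(\mathcal Z_{-1}\partial_t\mathcal Z_1-\mathcal Z_1\partial_t\mathcal Z_{-1}\big),\qquad \partial_y\frac{G_N}N\to\mathcal Z_1\partial_y\mathcal Z_{-1}-\mathcal Z_{-1}\partial_y\mathcal Z_1. \tag{19}$$

For $t\to0$ only the derivative of the logarithm in $K_0$ survives in the first Wronskian. It tends to

$$\frac1\pi\,\frac{e^{-y^2/2a^2}}{\sqrt{2\pi}\,a}\int_0^1du\,\cosh(2yu)\,e^{-2a^2u^2}.$$

This is the density of [1,4]. We see why the coefficient of the divergence enters the product formula, and we obtain the normalization without a further argument.

## IV. Effective Partition Functions with $n$ Flavors

From now on $n$ is an integer, positive unless stated otherwise. As in [1], the microscopic limit is taken before the regulator is removed. On positive $n\times n$ matrices we use the invariant measure $d\nu(P)=dP/\det^nP$, and we define

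$$\mathcal K(U)=\int d\nu(P)\,e^{-{\rm Tr}(UP+P^{-1})}$$

for $U>0$. This is a decreasing function of the eigenvalues $u_i$ of $U$. We use the same notation for any matrix with these eigenvalues.

The Itzykson–Zuber formula and Andréief's formula reduce $\mathcal K$ to a determinant of the integrals $\int_0^\infty dp\,p^{-j-1}e^{-up-1/p}=(-u)^j\partial_u^jk(u)$, where $k(u)=2K_0(2\sqrt u)$. Hence

$$\mathcal K(U)=c\,\frac{\det[\delta^{j-1}k(u_i)]}{\Delta(u)},\qquad\delta=u\partial_u. \tag{20}$$

### A. The Lattice Equations in Class A

In Appendix A we show that, in the limit (18) and up to a factor independent of $t$ and $y$, $Z_{N,-n}$ converges to

$$\int dH\,e^{2iy{\rm Tr}H-2a^2{\rm Tr}H^2}\,\mathcal K\big(t(1+H^2)\big), \tag{21}$$

where $H$ is an $n\times n$ Hermitian matrix.

In (4) take $\xi=2y$ and $dm=e^{-2a^2|\lambda|^2}|d\lambda|$, and define

$$\mathcal Z_{\pm n}=\frac{\Pi_n}{\prod_{j<n}j!},\qquad\Pi_n=[\phi_{n-1},\dots,\phi_0],\qquad\phi_j=\partial_t^j\phi_0,\qquad \mathcal Z_0=1.$$

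For the upper sign, $\lambda\in[-1,1]$ and $\phi_0=I_0(2\sqrt{t(1-\lambda^2)})$. For the lower sign, $\lambda\in i\mathbb R$ and $\phi_0=K_0(2\sqrt{t(1-\lambda^2)})/\pi$.

Diagonalizing $H$ and using (20) shows that (21) is $c\,\mathcal Z_{-n}$. Similarly, $\mathcal Z_n$ is proportional to the fermionic integral over $U(2n)/[U(n)\times U(n)]$ of [1] with the source $\sqrt t\,{\rm Tr}\,\Sigma_1Q$ added, where $\Sigma_1$ is the block Pauli matrix. In that case the angular integral is the Brézin–Gross–Witten integral, which has the form (20) with $I_0$ in place of $K_0$.

For either sign, Bessel's equation and its $t$-derivatives give

$$(1-\lambda^2)\phi_j=t\phi_{j+2}+(j+1)\phi_{j+1}.$$

Only the first column contributes to $\partial_t\Pi_n$. Therefore (5), with $f=\phi_n$ and $g=\phi_{n-1}$, reads

$$\Pi_n^2\partial_t\partial_\xi\log\Pi_n=-D_\xi\Pi_{n+1}\cdot\Pi_{n-1}.$$

In (6) we have $v=\Pi_{n-1}\phi_{n-1}-(\partial_t\Pi_{n-1})\phi_{n-2}+\cdots$, and we may replace $-\lambda^2$ by $1-\lambda^2$. Only the two displayed terms of $v$ contribute, so

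$$\Pi_n^2\partial_\xi^2\log\Pi_n=(n+tD_t)\Pi_{n+1}\cdot\Pi_{n-1}.$$

After inserting the normalization, the equations for the two signs take the same form.

**Theorem 4.** *For every integer $n$, positive or negative, and $a,t>0$,*

$$\mathcal Z_n^2\,\partial_y^2\log\mathcal Z_n=4n(n+tD_t)\,\mathcal Z_{n+1}\cdot\mathcal Z_{n-1},\qquad \mathcal Z_n^2\,\partial_t\partial_y\log\mathcal Z_n=-nD_y\,\mathcal Z_{n+1}\cdot\mathcal Z_{n-1}. \tag{22}$$

The regularized fermionic and bosonic partition functions thus do belong to one lattice. For $n>0$ and $t=0$ the first equation is the Toda equation of [1], up to normalization. We next examine the bosonic side.

### B. The Divergence of $\mathcal K$

We have $\delta^2k=uk$. The monic operators $\prod_{i=0}^{j-1}(\delta-\lfloor i/2\rfloor)$ therefore map $k$ to the sequence $k,\ \delta k,\ uk,\ u\delta k,\ u^2k,\dots$, and these functions may serve as the columns in (20).

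Replace $u$ by $tu$. The power of $t$ that factors out of (20) is

$$\sum_{j=0}^{n-1}\lfloor j/2\rfloor-\frac{n(n-1)}2=-d_n,\qquad d_n=\lfloor n^2/4\rfloor .$$

With $\ell=\log(1/t)-2\gamma_E$, where $\gamma_E$ is Euler's constant,

$$k(tu)=\ell-\log u+O(t\ell),\qquad(\delta k)(tu)=-1+O(t\ell).$$

In each pair of columns we add $\ell$ times the second to the first, which removes $\ell$. For odd $n$ the last column is unpaired and supplies one factor $\ell$. The error terms are locally uniform for ${\rm Re}\,u>0$, so the limit may be taken at coinciding eigenvalues as well. Thus $t^{d_n}\ell^{-(n\bmod2)}\mathcal K(tU)$ tends to a nonzero multiple of

$$\frac{\det[\,1,\ \log u_i,\ u_i,\ u_i\log u_i,\ u_i^2,\dots]}{\Delta(u)}, \tag{23}$$

where the first $n$ columns are taken.

The limit is not identically zero, because the columns are linearly independent functions. As a limit of $\mathcal K$, it is nonnegative, nonincreasing in each $u_i$, and homogeneous of degree $-d_n$. It is therefore positive at $U=\mathbf 1$. Let $A(U)$ be (23) normalized to $A(\mathbf 1)=1$. We have shown that for $t\to0$

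$$\mathcal K(t\mathbf 1)\sim c\,t^{-d_n}\Big(\log\frac1t\Big)^{n\bmod2},\qquad\frac{\mathcal K(tU)}{\mathcal K(t\mathbf 1)}\to A(U),\qquad u_{\max}^{-d_n}\le A(U)\le u_{\min}^{-d_n}. \tag{24}$$

For $n=1$ we have $A=1$. For $n=2$ we have $A=(\log u_1-\log u_2)/(u_1-u_2)$.

### C. The Bosonic Partition Function in Class A

The first conjecture of [1] states that, after removal of the divergent factor, $\mathcal Z_{-n}$ is proportional to

$$\det\big[\partial_y^{\,i+j}e^{-y^2/2a^2}\big]_{i,j=0}^{n-1}=c\,e^{-ny^2/2a^2}. \tag{25}$$

Since $\mathcal K(t(1+H^2))\le\mathcal K(t\mathbf 1)$, dominated convergence in (21) gives

$$\hat{\mathcal Z}_{-n}(y)\equiv\lim_{t\to0}\frac{\mathcal Z_{-n}}{\mathcal K(t\mathbf 1)}=c\int dH\,e^{2iy{\rm Tr}H-2a^2{\rm Tr}H^2}A(1+H^2). \tag{26}$$

This does not vanish at $y=0$. Any other $y$-independent normalization with a finite nonzero limit therefore gives a multiple of (26).

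Write $H=h\mathbf 1+H_0$ with $H_0$ traceless. Then

$$\hat{\mathcal Z}_{-n}(y)=c\int dh\,e^{2inyh-2na^2h^2}\bar A(h),\qquad\bar A(h)=\int dH_0\,e^{-2a^2{\rm Tr}H_0^2}A\big(1+(h+H_0)^2\big).$$

By uniqueness of the Fourier transform, this is proportional to (25) only if $\bar A$ is constant. But $\bar A$ is positive, and for $n\ge2$ the upper bound in (24) shows that $\bar A(h)\to0$ for $h\to\infty$.

**Theorem 5.** *For $a>0$ and $n\ge1$, the limit (26) exists and is not identically zero. It is proportional to the conjectured determinant (25) if and only if $n=1$.*

We can now see what happens to the Toda equation. The functions $b\mapsto\mathcal Z_{-n}(bt,y)/\mathcal K(t\mathbf 1)$ are holomorphic and locally bounded for ${\rm Re}\,b>0$, uniformly for small $t$. For real $b$ they tend to $b^{-d_n}\hat{\mathcal Z}_{-n}$. By Vitali's theorem, $t\partial_t$ acts on the leading term as $-d_n$.

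At index $-n$, the right side of the first equation in (22) is $4n(n+tD_t)\mathcal Z_{-n-1}\cdot\mathcal Z_{-n+1}$. The operator $tD_t$ contributes

$$-(d_{n+1}-d_{n-1})=-n.$$

At leading order the regulator term thus cancels the Toda term exactly.

### D. The Phase Quenched QCD Partition Function

The static effective partition function for one conjugate pair of bosonic quarks, at zero topological charge, was derived in [1]. We take its extension to $2n\times2n$ positive matrices as the definition for $n$ pairs. In microscopic units, with the convergent phase of the regulator,

$$Z_{-n}=\int_{Q>0}\frac{dQ}{\det^{2n}Q}\exp\Big\{-\frac\epsilon2{\rm Tr}(Q+Q^{-1})+i\,{\rm Re\,Tr}\big(zQ_{12}-z^*(Q^{-1})_{12}\big)-\frac{\mu^2}2{\rm Tr}\,Q\Sigma_3Q^{-1}\Sigma_3\Big\}. \tag{27}$$

Here $\Sigma_3={\rm diag}(\mathbf 1,-\mathbf 1)$ and $\mu>0$. The second conjecture of [1] states that, after removal of the divergent factor, $Z_{-n}$ is proportional to

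$$(zz^*)^{-n(n-1)}\det\Big[(z\partial_z)^i(z^*\partial_{z^*})^j\,e^{-(z^2+z^{*2})/8\mu^2}K_0\big(|z|^2/4\mu^2\big)\Big]_{i,j=0}^{n-1}. \tag{28}$$

#### 1. Separation of the divergent integral

Put $t=\epsilon^2/4$. The change of variables of Appendix B gives

$$Z_{-n}=c\int d\nu(R^2)\int dW\,e^{-2\mu^2{\rm Tr}WW^\dagger+i\,{\rm Re\,Tr}\,W(zR+z^*R^{-1})}\,\mathcal K(tM_+M_-). \tag{29}$$

Here $R>0$, $W$ is a complex $n\times n$ matrix, and

$$M_\pm=C_1+R^{\mp1}C_2R^{\mp1},\qquad C_1=\sqrt{1+WW^\dagger},\qquad C_2=\sqrt{1+W^\dagger W}.$$

Since $M_\pm\ge1$, the eigenvalues of $M_+M_-$ are at least 1.

Suppose first that the factor $\mathcal K$ in (29) is replaced by 1. The integral over $W$ is then Gaussian, and we obtain

$$c\,e^{-n(z^2+z^{*2})/8\mu^2}\,\mathcal K(u\mathbf 1),\qquad u=(|z|^2/8\mu^2)^2.$$

At coinciding eigenvalues, (20) gives $\mathcal K(u\mathbf 1)=c\,u^{-n(n-1)/2}\det[\delta^{i+j}k(u)]$. The exponential in (28) is a function of $z$ times a function of $z^*$, so its $n$-th power factors out of that determinant. The result is therefore proportional to (28). In other words, the conjecture amounts to treating the divergent integral $\mathcal K$ as a constant.

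#### 2. The limit $\epsilon\to0$

For an arbitrary complex matrix $b$ define

$$\Psi_t(R,b)=\int dW\,e^{-2\mu^2{\rm Tr}WW^\dagger+i\,{\rm Re\,Tr}\,Wb}\,\frac{\mathcal K(tM_+M_-)}{\mathcal K(t\mathbf 1)}.$$

By dominated convergence it tends to the continuous function $\Psi_0$ obtained by replacing the ratio with $A(M_+M_-)$. We claim that for every $k$

$$|\Psi_t(R,b)|\le c_k(1+\|b\|)^{-k}, \tag{30}$$

uniformly in $R$ and $0\le t\le1$, where $\|\cdot\|$ is the Hilbert–Schmidt norm.

To see this, write $\mathcal K(tM_+M_-)=\int d\nu(P)\,e^{-E}$ with

$$E=\sqrt t\,{\rm Tr}(M_+P+M_-P^{-1})={\rm Tr}(C_1V_1+C_2V_2).$$

The matrices $V_i$ are positive and independent of $W$. Since $C_i\ge1$, we have ${\rm Tr}(V_1+V_2)\le E$. The $W$-derivatives of the $C_i$ are polynomially bounded. Each $W$-derivative of $e^{-E}$ is therefore at most a fixed polynomial in $\|W\|$ times $e^{-E/2}$. By monotonicity and (24),

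$$\int d\nu(P)\,e^{-E/2}\le\mathcal K(t\mathbf 1/4)\le c\,\mathcal K(t\mathbf 1).$$

Integration by parts in $W$ now proves (30).

Next let $Y=R-R^{-1}$, which runs over all Hermitian matrices. We have $d\nu(R^2)=j(Y)dY$, with $j$ positive, continuous and polynomially bounded (Appendix B). In (29) the matrix $b$ is $x(R+R^{-1})+iyY$, so $\|b\|\ge|z|\,\|Y\|$. For $z\ne0$, dominated convergence gives

$$\hat Z_{-n}(z)\equiv\lim_{\epsilon\to0}\frac{Z_{-n}}{\mathcal K(t\mathbf 1)}=c\int d\nu(R^2)\,\Psi_0(R,zR+z^*R^{-1}). \tag{31}$$

#### 3. Comparison with the conjecture

Let $y\to+\infty$ at fixed $x$, and rescale $Y\to Y/y$. By (30),

$$y^{n^2}\hat Z_{-n}(x+iy)\to c\int dY\,\Psi_0(\mathbf 1,2x+iY).$$

Write $W=H+iH'$ with $H$ and $H'$ Hermitian. The integral over $Y$ sets $H'=0$ by Fourier inversion. Then $M_+M_-=4(1+H^2)$, and the homogeneity of $A$ gives

$$\lim_{y\to+\infty}y^{n^2}\hat Z_{-n}(x+iy)=c\,\hat{\mathcal Z}_{-n}(x)\big|_{a=\mu}.$$

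The same calculation with $A$ replaced by 1 shows that $y^{n^2}$ times (28) tends to $c\,e^{-nx^2/2\mu^2}$. By Theorem 5, the two limits are not proportional for $n\ge2$.

**Theorem 6.** *For $\mu>0$ and $n\ge1$, the effective partition function (27) has the finite limit (31) at every $z\ne0$, and this limit is not identically zero. It is proportional to the conjectured determinant (28) if and only if $n=1$.*

## V. Conclusions and Outlook

For the complex elliptic ensemble, the regulator can be kept throughout the replica calculation. The Toda equation is then replaced by (13) and (14), which hold at finite $N$ for every complex replica index. The product of a fermionic and a bosonic partition function is the limit of a Wronskian.

The two halves of the microscopic lattice behave differently when the regulator is removed. With one bosonic flavor the divergence is logarithmic, and its coefficient does not depend on the remaining integration variables. With two or more flavors it is a power, and its coefficient $A$ does depend on them. The determinants conjectured in [1] are the integrals with $A$ omitted.

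For QCD we have worked only with the static effective theory, and we have not found an analogue of (22) at nonzero regulator. Such an equation would give the microscopic singular value density of the massive Dirac operator at nonzero chemical potential. We have also not considered the real and quaternion ensembles.

## Appendix A: Calculation of the Partition Functions

**One fermionic flavor.** With $|w|^2=t$,

$$\det(t+X)=\det\begin{pmatrix}z-J&-w^*\\ w&z^*-J^\dagger\end{pmatrix}.$$

The derivatives of a determinant with respect to its entries satisfy $(\partial_{ab}\partial_{cd}+\partial_{ad}\partial_{cb})\det=0$. Hence $\sum\partial_{J_{ij}}\partial_{J^*_{ij}}$ acts on it as $\partial_w\partial_{w^*}$, and $\sum\partial_{J_{ij}}\partial_{J_{ji}}$ acts as $-\partial_z^2$ (compare [14]). Wick's theorem gives

$$Z_{N,1}=\exp\Big(\partial_w\partial_{w^*}-\frac\tau4\partial_x^2+\frac\tau4\partial_y^2\Big)(|w|^2+x^2+y^2)^N.$$

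Multiply by $r^N/N!$ and sum over $N$. In each of the four real variables use $e^{b\partial_x^2/4}e^{rx^2}=(1-br)^{-1/2}e^{rx^2/(1-br)}$. The sum is $e^{S(r)}/q(r)$, which proves the first formula in (15).

**Bosonic flavors.** Let $N\ge n$. Write $\det^{-n}(t+X)$ as a Gaussian integral over a complex $N\times n$ matrix $\varphi$, and put $\varrho=\varphi^\dagger\varphi$. By unitary invariance we may take $\varphi$ to be $\varrho^{1/2}$ in its first $n$ rows and zero below. The lower $N-n$ rows of the first $n$ columns of $J$ consist of independent standard complex Gaussians. They give a factor $\det^{n-N}(1+\varrho)$, so

$$Z_{N,-n}=c_{N,n}\int_{\varrho>0}d\varrho\;{\det}^{n-N}(1+\varrho^{-1})\,e^{-t{\rm Tr}\varrho}\,\big\langle e^{-{\rm Tr}M\varrho M^\dagger}\big\rangle. \tag{A1}$$

Here $M$ is the upper $n\times n$ block of $z-J$, and $c_{N,1}=1/(N-1)!$. For $n=1$, the Gaussian average and the substitution $\varrho=r/(1-r)$ give the second formula in (15).

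In the limit (18) put $\varrho=NP^{-1}$. Then $\tilde M=\sqrt NM=iy-\sqrt{N-a^2}\,H_1-iaH_2$, with $n\times n$ matrices $H_k$. We use

$$e^{-{\rm Tr}\tilde MP^{-1}\tilde M^\dagger}=\pi^{-n^2}{\det}^nP\int dW\,e^{-{\rm Tr}WPW^\dagger+2i\,{\rm Re\,Tr}\,W\tilde M^\dagger},\qquad W=H'+iH.$$

After averaging over $H_1$ and $H_2$, the partition function (A1) is proportional to

$$\int d\nu(P)\,{\det}^{n-N}\Big(1+\frac PN\Big)e^{-t{\rm Tr}P^{-1}}\int dH\,e^{2iy{\rm Tr}H-2a^2{\rm Tr}H^2}\big\langle e^{-{\rm Tr}WPW^\dagger}\big\rangle_{H'}.$$

The last average has the normalized weight proportional to $e^{-2(N-a^2){\rm Tr}H'^2}$. It is at most 1 and tends to $e^{-{\rm Tr}PH^2}$. The determinant factor decreases with $N$ to $e^{-{\rm Tr}P}$, and for large $N$ the $P$-integral converges. Dominated convergence and the rescaling $P\to tP$ give (21).

## Appendix B: Calculation of the Jacobian

Write $Q_{11}=\gamma_1\gamma_1^\dagger$, $Q_{22}=\gamma_2\gamma_2^\dagger$ and $Q_{12}=\gamma_1K\gamma_2^\dagger$, with $KK^\dagger<1$. Then

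$$\frac{dQ}{\det^{2n}Q}=d\nu(Q_{11})\,d\nu(Q_{22})\,\frac{dK}{\det^{2n}(1-KK^\dagger)}.$$

For $K=WC_2^{-1}$ the last factor is $dW$, as one sees from the map $w\mapsto w/(1+w)$ of the squared singular values. We lift the two measures $d\nu$ to Haar measures for $\gamma_i\in Gl(n,\mathbb C)$ and substitute $\gamma_i=g_iC_i^{1/2}$. This gives

$$Q=\Gamma Q_W\Gamma^\dagger,\qquad\Gamma={\rm diag}(g_1,g_2),\qquad Q_W=\begin{pmatrix}C_1&W\\W^\dagger&C_2\end{pmatrix},$$

with measure $c\,dg_1\,dg_2\,dW$.

Next put $g_2=(g_1^\dagger)^{-1}Ru$, with $R>0$ and $u$ unitary, and absorb $u$ in $W$. We have $Q_W^{-1}=\Sigma_3Q_W\Sigma_3$. With $P=g_1^\dagger g_1$ it follows that

$${\rm Tr}\,Q_{12}={\rm Tr}\,WR,\qquad{\rm Tr}(Q^{-1})_{12}=-{\rm Tr}\,WR^{-1},$$

$${\rm Tr}\,Q\Sigma_3Q^{-1}\Sigma_3=2n+4\,{\rm Tr}\,WW^\dagger,\qquad{\rm Tr}(Q+Q^{-1})={\rm Tr}(M_+P+M_-P^{-1}).$$

The measure is $c\,d\nu(P)\,d\nu(R^2)\,dW$. The integral over $P$ equals $\mathcal K(tM_+M_-)$, which proves (29).

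Finally, let $R$ have eigenvalues $e^{\theta_i}$, so that $Y$ has eigenvalues $2\sinh\theta_i$. The ratio of the two radial measures is

$$j(Y)=c\prod_i\frac1{\cosh\theta_i}\prod_{i<l}\frac{\cosh^2\frac12(\theta_i-\theta_l)}{\cosh^2\frac12(\theta_i+\theta_l)}.$$

This is positive, continuous and polynomially bounded in $Y$.

## References

[1] K. Splittorff and J. J. M. Verbaarschot, *Factorization of correlation functions and the replica limit of the Toda lattice equation*, hep-th/0310271.

[2] V. L. Girko, Theory Probab. Appl. **29** (1985) 694; J. Feinberg and A. Zee, Nucl. Phys. B **504** (1997) 579.

[3] E. Kanzieper, Phys. Rev. Lett. **89** (2002) 250201; see also cond-mat/0312006.

[4] Y. V. Fyodorov, B. A. Khoruzhenko and H.-J. Sommers, Phys. Lett. A **226** (1997) 46, cond-mat/9606173.

[5] T. Kanazawa and M. Kieburg, arXiv:1804.03985, arXiv:1803.04122 and arXiv:1809.10602.

[6] D.-Z. Liu and Y. Wang, arXiv:1807.02833.

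[7] G. Cipolloni, L. Erdős and D. Schröder, arXiv:1908.01653.

[8] Z. Chen, Z. Xiao and S. Ryu, arXiv:2609.22079.

[9] K. Splittorff and J. J. M. Verbaarschot, hep-th/0605143; K. Splittorff, J. J. M. Verbaarschot and M. R. Zirnbauer, arXiv:0802.2660; Y. V. Fyodorov and B. A. Khoruzhenko, math-ph/0602032.

[10] C. Athorne and J. J. C. Nimmo, Inverse Problems **7** (1991) 809; X.-K. Chang, Y. He, X.-B. Hu and S.-H. Li, arXiv:1712.06382.

[11] N. G. de Bruijn, J. Indian Math. Soc. **19** (1955) 133.

[12] R. Hirota, *The Direct Method in Soliton Theory* (Cambridge University Press, 2004), Chapter 2; D. E. Knuth, Electron. J. Combin. **3**(2) (1996) R5.

[13] T. Guhr and T. Wettig, J. Math. Phys. **37** (1996) 6395; W. König and N. O'Connell, Electron. Commun. Probab. **6** (2001) 107.

[14] Z. Burda, J. Grela, M. A. Nowak, W. Tarnowski and P. Warchoł, Phys. Rev. Lett. **113** (2014) 104102.
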